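# The Minimax Sample Complexity of RL with Demonstrations in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert demonstrations reduce the number of episodes needed to find a good policy. For a linear Markov decision process (MDP) of dimension $d$ and horizon $H$, Tiapkin et al. (2024) bound this number by $\widetilde O(H^6d^3/(N\varepsilon^2))$, where $N$ is the number of demonstrations and $\varepsilon$ the precision. We show that their bound can be improved by a factor $dH^2$ and no further: under their assumptions, the minimax sample complexity is $\widetilde\Theta(H^4d^2/(N\varepsilon^2))$ for $H\le N\lesssim dH^2/\varepsilon$. In expectation, their parametric assumption on the expert can be removed at the price of one factor $H$. The upper bounds rest on a policy optimization method whose cost is linear in $d$ at every precision. As a by-product, a linear MDP with $A$ actions can be solved without demonstrations in $\widetilde O(H^4d\log A/\varepsilon^2)$ episodes.

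## 1 Introduction

Exploration is often the most expensive part of reinforcement learning (RL). A common way to shorten it is to fit a policy to expert trajectories and then improve that policy by interacting with the environment. Tiapkin et al. (2024) analyzed this recipe and obtained a sample complexity inversely proportional to the number of demonstrations. They give no lower bound on the number of interactions. We determine the optimal rate in linear MDPs.

**Linear MDPs.** Without demonstrations, best policy identification (BPI) in a linear MDP (Jin et al., 2020) takes $\widetilde O(H^3d^2/\varepsilon^2)$ episodes for small $\varepsilon$ (He et al., 2023; Agarwal et al., 2023). The factor $d^2$ is necessary for large action sets (Zhou et al., 2021; Wagenmaker et al., 2022). Rates linear in $d$ are known for contextual bandits with few actions (Chu et al., 2011), and with a generative model and anchor states (Yang & Wang, 2019). We know of no earlier online guarantee that is linear in $d$, including its lower-order terms, and polynomial in $H$ and $\log A$.

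**BPI with demonstrations.** The closest work is Theorem 3 of Tiapkin et al. (2024). Its bound $\widetilde O(H^6d^3/(N\varepsilon^2))$ improves on the rate without demonstrations once $N\gg dH^3$. We show that the gain starts at $N\approx H$. Imitation learning, with or without interaction (Rajaraman et al., 2020; Foster et al., 2024; Moulin et al., 2025a), is a different problem because rewards are never observed.

**Regularized RL.** Tiapkin et al. (2024) reduce their problem to a KL-regularized MDP with coefficient $\lambda$, for which they state a cost of $\widetilde O(H^5d^2/(\lambda\varepsilon))$. The general bounds of Zhao et al. (2025) multiply an eluder dimension by a log-covering number, so they are also at least quadratic in $d$. Sharp rates are known for multi-armed bandits (Ji et al., 2026) and for finite MDPs with a generative model (Liu, 2026). The reduction only needs a policy whose ordinary value nearly reaches the regularized optimum. For $\lambda\le H$, we find one in $\widetilde O(H^3d/(\lambda\varepsilon))$ episodes.

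**Policy optimization.** Our method builds on several known ideas. Exponential updates average the errors of successive iterations (Azar et al., 2012; Vieillard et al., 2020). Agarwal et al. (2020) regress Monte Carlo returns that include bonuses, and Liu et al. (2023) use fresh on-policy batches to obtain a rate of order $d^2/\varepsilon^3$. Luo et al. (2021) use squared-norm bonuses to offset errors incurred along another policy's trajectories. Cassel & Rosenberg (2024) contract the dynamics where uncertainty is high. The new ingredient is a bounded potential, built from a squared survival probability, which permits a constant step size and needs no uniform confidence set.

Our contributions are as follows.

- We prove that $\Omega(H^4d^2/((N+H)\varepsilon^2))$ episodes are necessary (Theorem 4). Two actions suffice for this bound when $N\ge dH$.
- We match it up to logarithmic factors for $N\ge H$ (Theorem 2).
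- We match the value of an arbitrary expert, in expectation, with the same dependence on $d$, $N$ and $\varepsilon$ (Theorem 3).
- We show that linear MDPs with few actions have sample complexity linear in $d$ (Corollary 1).

## 2 Setting

**Linear MDPs.** The MDP has a measurable state space $\mathcal S$, a finite action set of size $A\ge2$, a horizon $H$ and a fixed initial state $s_1$. We write $x=(s,a)$ and $x_h=(s_h,a_h)$. For a known feature map $\psi$ with values in the unit ball of $\mathbb R^d$, the rewards and transitions are
$$r_h(x)=\psi(x)^\top\theta_h\in[0,1],\qquad p_h(\cdot|x)=\psi(x)^\top\mu_h(\cdot).$$
We use the standard normalization $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. For every bounded $f$, the function $p_hf(x)=\int f\,dp_h(\cdot|x)$ is linear in $\psi(x)$. In particular, constants are linear in $\psi(x)$.

**Policies and values.** Policies may depend on the history unless they are called Markov. We write $\mathbb E_\pi$ for the expectation over a fresh trajectory of $\pi$, and $\mathbb E$ for the expectation over the algorithm's data and randomness. The value of $\pi$ is $V^\pi=\mathbb E_\pi\sum_hr_h(x_h)$, and $V^\star$ is the optimal value. For Markov $\pi$, the mean and variance of $f(s,a)$ under $a\sim\pi_h(\cdot|s)$ are denoted by $\pi_hf(s)$ and $\mathrm{Var}_{\pi_h}f(s)$.

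**Divergences.** If $q,q'$ are the trajectory laws of $\pi,\pi'$, we set
$$\mathrm{KL}(\pi\|\pi')=\mathrm{KL}(q\|q'),\qquad d_{\mathcal H}^2(\pi,\pi')=\int(\sqrt q-\sqrt{q'})^2\le \mathrm{KL}(\pi\|\pi').$$

**BPI with demonstrations.** The agent receives $N$ independent reward-free trajectories of an expert $\pi^{\mathrm E}$. It then plays episodes, observes their rewards, and returns a policy $\hat\pi$.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $\mathcal C$ if, with probability at least $1-\delta$, it plays at most $\mathcal C$ episodes and $V^\star-V^{\hat\pi}\le\varepsilon$.

The following assumption collects the conditions of Tiapkin et al. (2024, Theorem 3).

**Assumption 1.** The expert satisfies $V^\star-V^{\pi^{\mathrm E}}\le\varepsilon/2$. Moreover, $\pi^{\mathrm E}_h(a|s)\propto\exp(\psi(s,a)^\top w^{\mathrm E}_h)$ with $\|w_h^{\mathrm E}\|\le R$ for a known $R$.

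Throughout, $\varepsilon\in(0,H]$. The notation $\widetilde O$ hides polylogarithmic factors in $d,H,N,R,1/\varepsilon,1/\delta$. It hides no dependence on $A$.

## 3 Behavior cloning

We turn the demonstrations into a Markov policy $\pi^{\mathrm{BC}}$, one step $h$ at a time. In this section, $x_i=(s_i,a_i)$, $i\le M$, denote the step-$h$ pairs of $M$ demonstrations. Let $W$ be a $1/(M+1)$-net of the ball of radius $\rho$ in $\mathbb R^d$. By the volume bound, we can choose it so that
$$\log|W|+2\le\Gamma(\rho,M):=d\log\big(1+2\rho(M+1)\big)+2 .$$
Put $f_w(x)=\exp(\psi(x)^\top w)$. Both constructions below compute a one-step policy $\nu_i$ from $x_1,\dots,x_{i-1}$ and return $\pi^{\mathrm{BC}}_h=\frac1{M+1}\sum_{i=1}^{M+1}\nu_i$. The proofs are in Appendix A.

### 3.1 Softmax-linear experts

Take $M=N$ and $\rho=R$. Let $\nu_i$ be the Bayesian predictive distribution for the models $\pi_w(a|s)\propto f_w(s,a)$, with a uniform prior on $W$. This is the classical progressive mixture (see Yang & Barron, 1999).

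**Proposition 1.** Under Assumption 1, $\ \mathbb E\,\mathrm{KL}(\pi^{\mathrm E}\|\pi^{\mathrm{BC}})\le\kappa_N:=H\,\Gamma(R,N)/(N+1)$.

### 3.2 Arbitrary experts

An arbitrary expert cannot be estimated in KL divergence. It is enough, however, to make the regularized optimal value
$$V^\star_{\tilde\pi,\lambda}:=\max_\pi\{V^\pi-\lambda\,\mathrm{KL}(\pi\|\tilde\pi)\}$$
large for $\tilde\pi=\pi^{\mathrm{BC}}$. Give each step its own block of $M=\lfloor N/H\rfloor$ demonstrations and take $\rho=H\sqrt d/\lambda$. Starting from $\omega_1\equiv1/|W|$, and choosing the maximizer measurably, set
$$\nu_i(\cdot|s)\in\arg\max_{\nu}\sum_{w\in W}\omega_i(w)\log\sum_a\nu(a)f_w(s,a),\qquad \omega_{i+1}(w)=\omega_i(w)\frac{f_w(x_i)}{\nu_if_w(s_i)} .$$

**Proposition 2.** For every expert and every $\lambda>0$,
$$\mathbb E\,V^\star_{\pi^{\mathrm{BC}},\lambda}\ge V^{\pi^{\mathrm E}}-\lambda H\,\frac{\Gamma(H\sqrt d/\lambda,M)}{M+1}.$$

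**Remark 1.** The distribution $\nu_i(\cdot|s)$ is a log-optimal portfolio (Bell & Cover, 1980). Joshi et al. (2025) and Moulin et al. (2025b) also replace a model of the expert by a model of rewards or values, and the former use a related reweighting.

## 4 Demonstration-regularized RL

We now show how to improve a reference policy by interaction.

**Least squares.** Given a batch of episodes and a step $h$, let $\psi_i$ be the step-$h$ feature of episode $i$, and let $\Lambda=\sum_i\psi_i\psi_i^\top$ have pseudo-inverse $\Lambda^+$. The *leverage* of $x$ is $u(x)=\psi(x)^\top\Lambda^+\psi(x)$ if $\psi(x)$ lies in the range of $\Lambda$, and $+\infty$ otherwise. The *fit* of responses $Y_i$ is the function
$$x\mapsto\sum_iw_i(x)Y_i,\qquad w_i(x)=\psi(x)^\top\Lambda^+\psi_i .$$

**The algorithm.** The parameters are positive integers $K,m,n$. We use the losses $\ell_h=(1-r_h)/H$, the step size $\eta=1/256$, and the functions
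$$\phi(t)=\tfrac1m\log(1+e^{mt}),\qquad g(t)=\max_{z\in[0,1]}(2zt-z^2).$$

> **Algorithm 1.** Start from a Markov reference policy $\pi=\tilde\pi$ and repeat the following round $K$ times.
>
> 1. *Pilot batch.* Play $\pi$ for $m$ groups of $n$ episodes. For each $h$, let $\tilde L_h$ be the fit of $\sum_{j\ge h}\ell_j(x_j)$ on the first group, clipped to $[0,1]$. Let $\tilde u_h$ be the largest of the $m$ group leverages, truncated at $1$. Set
> $$\tilde c_h=4\eta\,\mathrm{Var}_{\pi_h}\tilde L_h+16m\,\pi_h\tilde u_h,\qquad \beta_h=1\wedge\tilde c_h .$$
> 2. *Main batch.* Play $\pi$ for $mn$ new episodes, with leverages $u_h$. Let $\hat L_h$ and $\hat Z_h$ be the fits of $\sum_{j\ge h}\ell_j(x_j)$ and $\prod_{h<j\le H}(1-\beta_j(s_j))$. Set
> $$\hat y_h=\max\{\hat L_h+4g(\hat Z_h)-3-12m\,u_h,\ -1\}.$$
> 3. *Candidate.* Put $\tilde\alpha_h(s,a)=\pi_h\tilde L_h(s)-\tilde L_h(s,a)$. Along a trajectory, define $M_0=1$, $I_h=\mathbb 1\{M_{h-1}\ge1/2\}$ and $M_h=M_{h-1}+\frac12I_h\tilde\alpha_h(x_h)$. The candidate $\pi^+$ follows $\pi$ when $I_h=0$. When $I_h=1$, it plays $a$ with probability
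> $$\pi_h(a|s_h)\Big(1+\frac{\tilde\alpha_h(s_h,a)}{2M_{h-1}}\Big).$$
> 4. *Update.* Replace $\pi$ by $\pi'$, where $\pi'_h(a|s)\propto\pi_h(a|s)\exp(-\eta\,\phi(\hat y_h(s,a)))$.
>
> Return one of the $K$ candidates, chosen uniformly at random.

Each fit is unbiased at any fixed pair of finite leverage, so the algorithm pays only for its variance. The bonus is therefore proportional to the leverage, whose truncated mean is $O(d/n)$. The responses are Monte Carlo quantities, so one batch serves all $H$ steps.

The number $\beta_h(s)$ acts as a probability of killing the trajectory at $s$. A low survival probability makes an action attractive, which offsets the second-order errors made at later states. The running time is polynomial in $K,m,n,d,H,A$, given the ability to evaluate $\tilde\pi$.

**Theorem 1.** Algorithm 1 plays $2Kmn$ episodes. For every policy $\pi^\circ$, its output satisfies
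$$V^{\pi^\circ}-\mathbb E\,V^{\hat\pi}\le\frac{256H}{K}\,\mathrm{KL}(\pi^\circ\|\tilde\pi)+H\xi,\qquad \xi:=260H\Big(\frac{m^2d}{n}+m2^{-m}\Big).$$

The proof is in Appendix B. Equivalently, $\mathbb EV^{\hat\pi}\ge V^\star_{\tilde\pi,\lambda}-H\xi$ with $\lambda=256H/K$. To make $H\xi\le\varepsilon/20$, it suffices to take $m=O(\log(2H^2/\varepsilon))$ and $n=O(m^2H^2d/\varepsilon)$. A round then costs $\widetilde O(H^2d/\varepsilon)$ episodes.

Three choices of reference policy give the following results, proved in Appendix C.

**Theorem 2.** Under Assumption 1, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity
$$\widetilde O\Big(\frac{H^4d^2}{(N+1)\varepsilon^2}+\frac{H^2d}{\varepsilon}\Big).$$

**Theorem 3.** There is an algorithm that guarantees $\mathbb EV^{\hat\pi}\ge V^{\pi^{\mathrm E}}-\varepsilon$ for every expert, using
$$\widetilde O\Big(\frac{H^5d^2}{(N+H)\varepsilon^2}+\frac{H^2d}{\varepsilon}\Big)\quad\text{episodes.}$$

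**Corollary 1.** Without demonstrations, there is a polynomial-time $(\varepsilon,\delta)$-PAC algorithm with sample complexity $\widetilde O(H^4d\log A/\varepsilon^2)$.

**Remark 2.** The first term in Theorem 2 dominates for $N\lesssim dH^2/\varepsilon$. Up to a logarithm, this is the whole range in which interaction is needed. Indeed, if $\kappa_N\le\varepsilon/(120H)$, then Lemma 5 and Jensen's inequality give $\mathbb E[V^\star-V^{\pi^{\mathrm{BC}}}]\le\varepsilon$.

## 5 Lower bound

**Theorem 4.** There is an absolute constant $c>0$ such that the following holds. Let $d\ge8$, $H\ge4$, $A\ge2$, $N\ge0$, and
$$\chi=\min\Big\{\log_2A,\ \frac{dH}{N+H}\Big\},\qquad 0<\varepsilon\le cH\min\{1,\chi\}.$$
Suppose an algorithm is $(\varepsilon,1/4)$-PAC for all linear MDPs with at most $A$ actions and all experts satisfying Assumption 1 with $R=2d$. Then its sample complexity is at least $cH^3d\chi/\varepsilon^2$.

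The proof, in Appendix D, spreads about $dH$ unknown signs over states that the expert is unlikely to visit. It combines hypercube actions (Zhou et al., 2021), a waiting state (Domingues et al., 2021) and a missing-mass argument (Rajaraman et al., 2020).

Suppose that $\varepsilon\le cH$, that $H\le N\le cdH^2/(2\varepsilon)$, and that $\log_2A\ge dH/N$. Theorems 2 and 4 then give the minimax sample complexity
$$\widetilde\Theta\Big(\frac{H^4d^2}{N\varepsilon^2}\Big).$$
For $N\le H$ and $A\ge2^d$, the lower bound is of order $H^3d^2/\varepsilon^2$, which is the rate without demonstrations. For $N=0$ and $A\le2^d$, it shows that Corollary 1 is optimal up to a factor $\widetilde O(H)$.

## 6 Conclusion

We determined, up to logarithmic factors, how many episodes BPI with demonstrations requires in linear MDPs under the assumptions of Tiapkin et al. (2024). A factor $H$ remains open in two neighboring problems: arbitrary experts, and small action sets without demonstrations. Our cloning rules enumerate a net, and an efficient version of Proposition 2 would be useful. Preference feedback is not treated here.

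# Appendix

## A Proofs for behavior cloning

Fix a step $h$. Let $x_{M+1}$ be the step-$h$ pair of one more independent demonstration, used only in the analysis.

**Proof of Proposition 1.** The map $w\mapsto\log\pi_w(a|s)$ is $2$-Lipschitz. Keeping only the point of $W$ closest to $w_h^{\mathrm E}$ gives
$$\prod_{i=1}^{N+1}\nu_i(a_i|s_i)=\frac1{|W|}\sum_{w\in W}\prod_{i=1}^{N+1}\pi_w(a_i|s_i)\ge\frac{e^{-2}}{|W|}\prod_{i=1}^{N+1}\pi_h^{\mathrm E}(a_i|s_i).$$
Take logarithms and expectations. Since $x_i$ is independent of $\nu_i$,
$$\sum_{i=1}^{N+1}\mathbb E\,\mathbb E_{\pi^{\mathrm E}}\mathrm{KL}\big(\pi^{\mathrm E}_h(\cdot|s_h)\,\|\,\nu_i(\cdot|s_h)\big)\le\Gamma(R,N).$$
Convexity of the divergence and summation over $h$ finish the proof. ∎

**Proof of Proposition 2.** At the maximizer $\nu_i(\cdot|s)$, the derivative of the objective toward any point mass is nonpositive. Hence, for all $(s,a)$,
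$$\sum_w\omega_i(w)\frac{f_w(s,a)}{\nu_if_w(s)}\le\sum_w\omega_i(w).$$
The total weight therefore never increases, so $\omega_{M+2}(w)\le1$ for all $w\in W$. The map $w\mapsto\log(f_w(x)/\nu_if_w(s))$ is $2$-Lipschitz. Thus every $w$ in the ball of radius $\rho$ satisfies
$$\sum_{i=1}^{M+1}\log\frac{f_w(x_i)}{\nu_if_w(s_i)}\le\Gamma(\rho,M).$$
For fixed $w$, taking expectations and using concavity of the logarithm gives
$$\mathbb E\,\mathbb E_{\pi^{\mathrm E}}\big[\log f_w(x_h)-\log\pi^{\mathrm{BC}}_hf_w(s_h)\big]\le\frac{\Gamma(\rho,M)}{M+1}.\tag{1}$$

The regularized Bellman equations state that $V^\star_{\pi^{\mathrm{BC}},\lambda}=V_1(s_1)$, where
$$V_{H+1}=0,\qquad Q_h=r_h+p_hV_{h+1},\qquad V_h=\lambda\log\pi_h^{\mathrm{BC}}e^{Q_h/\lambda}.$$
Since $0\le V_{h+1}\le H-1$, we have $Q_h/\lambda=\log f_w$ for some $w$ with $\|w\|\le\rho$. This $w$ depends only on the blocks of later steps, so it is independent of block $h$ and (1) applies to it. To conclude, sum (1) over $h$ and use the telescoping identity
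$$V^{\pi^{\mathrm E}}-V_1(s_1)=\mathbb E_{\pi^{\mathrm E}}\sum_h\big(Q_h(x_h)-V_h(s_h)\big).\qquad∎$$

## B Proof of Theorem 1

We analyze one round conditionally on the earlier ones, so the Markov policy $\pi$ is fixed. Define
$$L_h(x)=\mathbb E_\pi\Big[\sum_{j\ge h}\ell_j(x_j)\,\Big|\,x_h=x\Big],\qquad Z_h(x)=\mathbb E_\pi\Big[\prod_{h<j\le H}(1-\beta_j(s_j))\,\Big|\,x_h=x\Big].$$
Both functions take values in $[0,1]$ and are linear in $\psi(x)$. The function $Z_h$ depends on the pilot batch only. We also set
$$\sigma^2=\mathbb E_\pi\sum_h\mathrm{Var}_{\pi_h}L_h(s_h),\qquad \mathcal E=\mathbb E_\pi\sum_h(\tilde L_h-L_h)^2(x_h),$$
$$\bar u_h(x)=\mathbb E[1\wedge u_h(x)],\qquad c_h=2\eta\,\mathrm{Var}_{\pi_h}L_h+15m\,\pi_h\bar u_h .$$

We use the bounded differences inequality in the following form. If a function $F$ of independent variables changes by at most $b_i$ when the $i$-th variable changes, then $\mathbb Ee^{t(F-\mathbb EF)}\le\exp(t^2\sum_ib_i^2/8)$ for all real $t$.

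### B.1 Least squares

The next facts are standard. Part (c) is a leave-one-out argument, as in Forster & Warmuth (2002).

**Lemma 1.** Fix $h$ and a batch of $n'$ episodes of $\pi$.

(a) If $u(x)<\infty$, then $\sum_iw_i(x)\psi_i=\psi(x)$ and $\sum_iw_i(x)^2=u(x)$. Consequently, given the step-$h$ pairs, the fit of responses with a linear conditional mean is unbiased at $x$.

(b) Adding episodes cannot increase $u(x)$.

(c) $\mathbb E\,\mathbb E_\pi[1\wedge u(x_h)]\le2d/n'$.

*Proof.* Part (a) follows from $\Lambda\Lambda^+\psi(x)=\psi(x)$ and $\Lambda^+\Lambda\Lambda^+=\Lambda^+$. Part (b) follows from $u(x)=\inf\{\|w\|^2:\sum_iw_i\psi_i=\psi(x)\}$.

For (c), add the fresh pair $x_h$ to the batch. Its leverage in the enlarged batch is $u/(1+u)$, read as $1$ when $u=\infty$. The $n'+1$ leverages in the enlarged batch are exchangeable and sum to its rank. Hence $u/(1+u)$ has mean at most $d/(n'+1)$. Finally, $1\wedge u\le2u/(1+u)$. ∎

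### B.2 The pilot batch

**Lemma 2.** The following bounds hold.

(a) $\mathbb E\,\mathcal E\le2Hd/n$.

(b) $\mathbb E\,(c_h(s)-\tilde c_h(s))_+\le32m2^{-m}$ for all $h$ and $s$.

(c) $8\,\mathbb E\,\mathbb E_\pi\sum_h\beta_h(s_h)\le\sigma^2/4+\mathbb E\,\mathcal E/4+256m^2Hd/n$.

*Proof.* Let $u^{(1)}$ be the step-$h$ leverage of the first group. Given that group's step-$h$ pairs, the mean squared error of $\tilde L_h(x)$ is at most $1\wedge u^{(1)}(x)$ by Lemma 1(a). Lemma 1(c) then gives (a).

For (b), fix $x$ and let $\mathrm{med}$ be a median of $1\wedge u^{(1)}(x)$. The main batch is a union of $m$ independent groups of size $n$, so Lemma 1(b) gives $\bar u_h(x)\le\mathrm{med}+2^{-m}$. Also $\mathbb P(\tilde u_h(x)<\mathrm{med})\le2^{-m}$. Therefore
$$\mathbb E(\bar u_h-\tilde u_h)_+(x)\le2^{1-m}.$$
If $u^{(1)}(x)\ge1$, then $(\tilde L_h-L_h)^2(x)\le m\tilde u_h(x)$ holds trivially. Otherwise it fails with conditional probability at most $2e^{-2m}$, by Hoeffding's inequality. Therefore
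$$\mathbb E\big((\tilde L_h-L_h)^2-m\tilde u_h\big)_+(x)\le2e^{-2m}.$$
Since $\mathrm{Var}_{\pi_h}L_h\le2\mathrm{Var}_{\pi_h}\tilde L_h+2\pi_h(\tilde L_h-L_h)^2$ and $4\eta\le1$,
$$c_h-\tilde c_h\le\pi_h\big[(\tilde L_h-L_h)^2-m\tilde u_h\big]+15m\,\pi_h[\bar u_h-\tilde u_h].$$
Together these three displays prove (b).

For (c), exchange $L_h$ and $\tilde L_h$ in the variance inequality to get
$$\beta_h\le8\eta\,\mathrm{Var}_{\pi_h}L_h+8\eta\,\pi_h(\tilde L_h-L_h)^2+16m\,\pi_h\tilde u_h.$$
Now use $64\eta=1/4$ and the bound $\mathbb E\,\mathbb E_\pi\tilde u_h(x_h)\le2md/n$, which follows from Lemma 1(c). ∎

### B.3 The candidate

**Lemma 3.** The candidate $\pi^+$ is a valid policy, and
$$\frac{V^{\pi^+}-V^\pi}{H}+\frac{\mathcal E}4\ge\max\Big\{\frac{\sigma^2}4,\ d_{\mathcal H}^2(\pi^+,\pi)\Big\}.$$

*Proof.* Validity follows from $|\tilde\alpha_h|\le1$ and $\pi_h\tilde\alpha_h=0$. Under $\pi$, the sequence $(M_h)$ is a nonnegative martingale, and $M_H$ is the density of the trajectory law of $\pi^+$.

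Put $\alpha_h(s,a)=\pi_hL_h(s)-L_h(s,a)$. Below, $\alpha_h$ and $\tilde\alpha_h$ are evaluated at $x_h$. Since $\tilde\alpha_h$ is centered given the history up to $s_h$,
$$\frac{V^{\pi^+}-V^\pi}H=-\mathbb E_\pi\Big[(M_H-1)\sum_j\ell_j(x_j)\Big]=\frac12\,\mathbb E_\pi\sum_hI_h\tilde\alpha_h\alpha_h .$$
We have $2\tilde\alpha_h\alpha_h=\tilde\alpha_h^2+\alpha_h^2-(\tilde\alpha_h-\alpha_h)^2$ and $\pi_h(\tilde\alpha_h-\alpha_h)^2\le\pi_h(\tilde L_h-L_h)^2$. Hence
$$\frac{V^{\pi^+}-V^\pi}H+\frac{\mathcal E}4\ge\frac14\,\mathbb E_\pi\sum_hI_h(\tilde\alpha_h^2+\alpha_h^2).\tag{2}$$
The Hellinger bound follows from (2) and
$$d^2_{\mathcal H}(\pi^+,\pi)\le\mathbb E_\pi(M_H-1)^2=\tfrac14\,\mathbb E_\pi\sum_hI_h\tilde\alpha_h^2.$$

The Doob martingale of the total loss takes values in $[0,1]$, and its increment when $a_h$ is revealed is $-\alpha_h$. After any stopping time, its squared increments have conditional expected sum at most $1$. Apply this at the first time that $M_h<1/2$, after which $M_h$ is constant. With Chebyshev's inequality,
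$$\mathbb E_\pi\sum_h(1-I_h)\alpha_h^2\le\mathbb P_\pi(M_H<1/2)\le4\,\mathbb E_\pi(M_H-1)^2=\mathbb E_\pi\sum_hI_h\tilde\alpha_h^2 .$$
Since $\sigma^2=\mathbb E_\pi\sum_h\alpha_h^2$, the right side of (2) is at least $\sigma^2/4$. ∎

### B.4 The update

**Lemma 4.** For every fixed policy $\pi^\circ$ with $\mathrm{KL}(\pi^\circ\|\pi)<\infty$,
$$\frac{\mathrm{KL}(\pi^\circ\|\pi)-\mathbb E\,\mathrm{KL}(\pi^\circ\|\pi')}{\eta}\ge\frac{V^{\pi^\circ}-\mathbb EV^{\pi^+}}H-\xi .$$

*Proof.* Write $G_h=\phi(\hat y_h)$ and $U_h=-\eta^{-1}\log\pi_he^{-\eta G_h}$. These are bounded, because each fit is at most $\sqrt{mn\,u_h}$ in absolute value while the bonus is linear in $u_h$. By the definition of $\pi'$,
$$\mathrm{KL}(\pi^\circ\|\pi)-\mathrm{KL}(\pi^\circ\|\pi')=\eta\,\mathbb E_{\pi^\circ}\sum_h\big(U_h(s_h)-G_h(x_h)\big).\tag{3}$$

Let $\mathbb E'$ denote expectation over the main batch given the pilot batch. Define
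$$y_h=L_h+4Z_h^2-3\in[-3,2],\qquad t_h=\pi_hL_h+4\big((1-\beta_h)\,\pi_hZ_h\big)^2-3,\qquad t_{H+1}=1.$$
We will compare both terms in (3) with the potential $\phi(t_h)$. The function $\phi$ is increasing, convex and $1$-Lipschitz. It satisfies $\phi(t)\ge t$ and $\phi(1)\le1+e^{-m}$.

**Step 1. Exponential moments.** Fix $h$ and $x$, and omit them from the notation. Condition on the pilot batch and on the step-$h$ pairs of the main batch. The continuations of the main episodes after step $h$ are then independent.

Suppose that $u<\infty$, and put $F=\hat L+4g(\hat Z)-3$. The function $g$ is convex and $2$-Lipschitz, and $g(t)\le t^2$ with equality on $[0,1]$. By Lemma 1(a), both fits are unbiased and $\hat Z$ has variance at most $u/4$. The conditional mean of $F$ thus lies in $[y,y+u]$.

Changing the $i$-th continuation changes $F$ by at most $9|w_i|$. By the bounded differences inequality:

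- the conditional mean of $e^{m(F-12mu)}$ is at most $e^{my}$, because $1+81m/8\le12m$;
- the conditional mean of $e^{-\eta(F-12mu)}$ is at most $e^{-\eta y+13\eta mu}$, because $81\eta/8\le1$.

For every $u$, including $u=\infty$, we also have $\hat y\ge-1\ge y-3$. The conditional mean of $e^{-\eta\hat y}$ is therefore at most
$$e^{-\eta y}\,e^{\eta\min\{13mu,\,3\}}\le e^{-\eta y}\big(1+14\eta m(1\wedge u)\big).$$
Here we used $e^t\le1+14t/13$ for $t\in[0,3\eta]$. Averaging over the step-$h$ pairs, and recalling that $\hat y=-1$ when $u=\infty$, we obtain
$$\mathbb E'e^{m\hat y_h}\le e^{my_h}+e^{-m},\qquad \mathbb E'e^{-\eta\hat y_h}\le e^{-\eta y_h}(1+14\eta m\bar u_h).\tag{4}$$
Each inequality concerns a single step, so no independence between steps is required.

**Step 2. Upper bound on $G_h$.** For $h<H$,
$$L_h=\ell_h+p_h\pi_{h+1}L_{h+1},\qquad Z_h=p_h[(1-\beta_{h+1})\pi_{h+1}Z_{h+1}].$$
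Jensen's inequality gives $y_h\le\ell_h+p_ht_{h+1}$. For $h=H$ this holds with equality. Concavity of the logarithm, (4) and the properties of $\phi$ now give
$$\mathbb E'G_h\le\tfrac1m\log(1+e^{my_h}+e^{-m})\le\phi(y_h)+e^{-m}\le\ell_h+p_h\phi(t_{h+1})+e^{-m}.\tag{5}$$

**Step 3. Lower bound on $U_h$.** Put $z_h=-\eta^{-1}\log\pi_h\mathbb E'e^{-\eta\hat y_h}$, and note that $z_h\ge-1$. We have $e^{-\eta\phi(t)}=\Psi(e^{-\eta t})$ for
$$\Psi(v)=v\,(1+v^{m/\eta})^{-\eta/m}.$$
This function is concave, because $\Psi'(v)=(1+v^{m/\eta})^{-1-\eta/m}$ is decreasing. Two applications of Jensen's inequality give
$$e^{-\eta\,\mathbb E'U_h}\le\mathbb E'\pi_h\Psi(e^{-\eta\hat y_h})\le\Psi(e^{-\eta z_h}).$$
Thus $\mathbb E'U_h\ge\phi(z_h)$.

Next, $y_h$ ranges over an interval of length $5$, and $14e^{5\eta}\le15$. Using (4), and then $e^t\le1+t+t^2$ for $|t|\le1$,
$$z_h\ge-\eta^{-1}\log\pi_he^{-\eta y_h}-15m\,\pi_h\bar u_h\ge\pi_hy_h-\eta\,\mathrm{Var}_{\pi_h}y_h-15m\,\pi_h\bar u_h .$$
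The map $t\mapsto4t^2$ is $8$-Lipschitz on $[0,1]$, so
$$\mathrm{Var}_{\pi_h}y_h\le2\,\mathrm{Var}_{\pi_h}L_h+128\,\mathrm{Var}_{\pi_h}Z_h.$$
On the other hand,
$$\pi_hy_h=\pi_hL_h+4(\pi_hZ_h)^2-3+4\,\mathrm{Var}_{\pi_h}Z_h.$$
Since $128\eta\le4$, the two terms in $\mathrm{Var}_{\pi_h}Z_h$ have a nonnegative sum. This is the purpose of squaring the survival probability. We conclude that
$$z_h\ge\pi_hL_h+4(\pi_hZ_h)^2-3-c_h.\tag{6}$$

We claim that $z_h\ge t_h-(c_h-\tilde c_h)_+$ at every state. There are two cases.

- If $\beta_h=1$ or $\pi_hZ_h\le1/2$, then $t_h\le-1\le z_h$.
- Otherwise, $\beta_h=\tilde c_h$ and $4(\pi_hZ_h)^2\big(1-(1-\beta_h)^2\big)\ge\beta_h$. Then (6) gives $z_h\ge t_h+\tilde c_h-c_h$.

As $\phi$ is increasing and $1$-Lipschitz, it follows that
$$\mathbb E'U_h\ge\phi(t_h)-(c_h-\tilde c_h)_+.\tag{7}$$

**Step 4. Summation.** Sum (5) and (7) along a trajectory of $\pi^\circ$. The potentials telescope in expectation, and the expected total loss is $1-V^{\pi^\circ}/H$. Hence
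$$\mathbb E'\,\mathbb E_{\pi^\circ}\sum_h(U_h-G_h)\ge\phi(t_1(s_1))-\phi(1)-1+\frac{V^{\pi^\circ}}H-He^{-m}-\mathbb E_{\pi^\circ}\sum_h(c_h-\tilde c_h)_+(s_h).$$
At $s_1$, we have $\pi_1L_1=1-V^\pi/H$ and
$$(1-\beta_1)\,\pi_1Z_1=\mathbb E_\pi\prod_h(1-\beta_h(s_h))\ge1-\mathbb E_\pi\sum_h\beta_h(s_h).$$
Since $4v^2-3\ge1-8(1-v)$ for all real $v$,
$$\phi(t_1(s_1))\ge t_1(s_1)\ge2-\frac{V^\pi}H-8\,\mathbb E_\pi\sum_h\beta_h(s_h).$$
Now average over the pilot batch. By (3) and Lemma 2(b,c), the left side of the lemma is at least
$$\frac{V^{\pi^\circ}-V^\pi}H-\frac{\sigma^2}4-\frac{\mathbb E\,\mathcal E}4-\frac{256m^2Hd}n-34Hm2^{-m}.$$
Bound $\sigma^2/4$ by Lemma 3, and then $\mathbb E\,\mathcal E/2$ by Lemma 2(a). The remaining error is at most $257m^2Hd/n+34Hm2^{-m}\le\xi$. ∎

**Proof of Theorem 1.** We may assume that $\mathrm{KL}(\pi^\circ\|\tilde\pi)$ is finite. Sum Lemma 4 over the $K$ rounds. The divergences telescope and the last one is nonnegative. Multiplying by $H/K$ gives the result. ∎

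## C Proofs of the sample complexity bounds

In this appendix, $m$ and $n$ are chosen so that $H\xi\le\varepsilon/20$. Each round costs $\widetilde O(H^2d/\varepsilon)$ episodes.

**Proof of Theorem 3.** Use the reference policy of Proposition 2 with $\lambda=256H/K$. Apply Theorem 1 conditionally on the demonstrations, taking for $\pi^\circ$ the regularized optimal policy. This gives
$$V^{\pi^{\mathrm E}}-\mathbb EV^{\hat\pi}\le\frac{256H^2\,\Gamma(K\sqrt d/256,M)}{K(M+1)}+\frac\varepsilon{20}.$$
Since $M+1\ge(N+H)/(2H)$, some $K=\widetilde O\big(1+H^3d/((N+H)\varepsilon)\big)$ makes the right side at most $\varepsilon$. ∎

**Proof of Corollary 1.** With the uniform reference policy, every policy has divergence at most $H\log A$. Hence $K=O(H^2\log A/\varepsilon)$ rounds give expected suboptimality at most $\varepsilon/4$. By Markov's inequality, a run is $\varepsilon/2$-optimal with probability at least $1/2$.

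Perform $O(\log(2/\delta))$ independent runs. Estimate the value of each output within $\varepsilon/4$ from $\widetilde O(H^2/\varepsilon^2)$ episodes, and return the best. ∎

For large $N$, this last evaluation would exceed the budget of Theorem 2. We will instead use the fact that most outputs are close to the expert. The following lemma is in the spirit of the variance-dependent bounds of Foster et al. (2024).

**Lemma 5.** If $V^\star-V^{\pi^{\mathrm E}}\le\varepsilon/2$, then every Markov policy $\pi$ satisfies
$$V^\star-V^\pi\le\tfrac54\Big(\sqrt{\varepsilon/2}+2\sqrt H\,d_{\mathcal H}(\pi,\pi^{\mathrm E})\Big)^2 .$$

*Proof.* Let $V_h^\star$ and $Q^\star_h$ be the optimal value functions. Put
$$X=\sum_h\big(V_h^\star(s_h)-Q_h^\star(x_h)\big),\qquad \bar X=X\wedge4H.$$
The summands are nonnegative, and the mean of $X$ under any policy is that policy's suboptimality.

Consider the first step $h$, if there is one, at which the partial sum exceeds $4H$. Under $\pi$, the sum from that step onward has conditional mean $V^\star_h(s_h)-Q_h^\pi(x_h)\le H$. Hence
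$$\mathbb E_\pi X\le\mathbb E_\pi\bar X+H\,\mathbb P_\pi(X>4H)\le\tfrac54\,\mathbb E_\pi\bar X.$$
Finally, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_\pi\bar X}\le\sqrt{\mathbb E_{\pi^{\mathrm E}}\bar X}+\sqrt{4H}\,d_{\mathcal H}(\pi,\pi^{\mathrm E})$. ∎

**Proof of Theorem 2.** Let $B=\lceil8\log(4/\delta)\rceil$, and split the demonstrations into $B$ blocks of size $\lfloor N/B\rfloor$. On each block, compute the policy of Proposition 1. Run Algorithm 1 from that policy with
$$K=\lceil5120H\kappa/\varepsilon\rceil,\qquad \kappa=\kappa_{\lfloor N/B\rfloor}=\widetilde O\big(dH/(N+1)\big).$$
The total cost of these runs is within the claimed bound. It remains to choose among their outputs.

**Step 1. One run.** Theorem 1 gives $\mathbb E[V^\star-V^{\hat\pi}]\le0.6\varepsilon$. So $\hat\pi$ is $0.8\varepsilon$-optimal with probability at least $1/4$.

Apply Lemma 4 with $\pi^\circ=\pi^{\mathrm E}$, and use $V^{\pi^+}\le V^{\pi^{\mathrm E}}+\varepsilon/2$. Every iterate $\pi$ then satisfies
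$$\mathbb E\,\mathrm{KL}(\pi^{\mathrm E}\|\pi)\le\kappa+\eta K\Big(\frac\varepsilon{2H}+\xi\Big)\le12\kappa+\frac\varepsilon H.$$
By Lemma 3, $d_{\mathcal H}^2(\pi^+,\pi)\le(V^\star-V^\pi)/H+\mathcal E/4$. Lemma 5, Lemma 2(a) and the triangle inequality therefore give
$$\mathbb E\,d^2_{\mathcal H}(\hat\pi,\pi^{\mathrm E})\le\kappa':=C(\kappa+\varepsilon/H)$$
for an absolute constant $C\ge1$.

Call an output *close* if $d^2_{\mathcal H}(\hat\pi,\pi^{\mathrm E})\le8\kappa'$. An output is close with probability at least $7/8$. It is both close and $0.8\varepsilon$-optimal with probability at least $1/8$.

The runs are independent. Hence, with probability at least $1-e^{-2B(3/8)^2}-e^{-B/8}\ge1-\delta/2$, more than half of the outputs are close and at least one close output is $0.8\varepsilon$-optimal. We work on this event.

**Step 2. Selection.** We use a majority rule of the kind studied by Hsu & Sabato (2016). Let $q_i$ be the trajectory law of output $i$, and put $f_{ij}=(q_i-q_j)/(q_i+q_j)$. The transition probabilities cancel in this ratio, so the agent can evaluate it. Under the mixture $(q_i+q_j)/2$:

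- the variable $f_{ij}^2\in[0,1]$ has a mean $\rho_{ij}$ between $\frac12d_{\mathcal H}^2(\hat\pi_i,\hat\pi_j)$ and $d_{\mathcal H}^2(\hat\pi_i,\hat\pi_j)$;
- the variable $2f_{ij}\sum_hr_h(x_h)\in[-2H,2H]$ has mean $V^{\hat\pi_i}-V^{\hat\pi_j}$ and second moment at most $4H^2\rho_{ij}$.

For each pair, estimate both means from $\lceil C'H^2\kappa'\varepsilon^{-2}\log(2B/\delta)\rceil$ episodes of the mixture, where $C'$ is a large absolute constant. Recall that $\kappa'\ge\varepsilon/H$. By Bernstein's inequality, with probability at least $1-\delta/2$ the following hold for all pairs:

- $|\hat\rho_{ij}-\rho_{ij}|\le\rho_{ij}/2+\kappa'$;
- if $\rho_{ij}\le1200\kappa'$, the value difference is estimated within $\varepsilon/10$.

Let $\mathcal I$ be the set of indices $i$ such that $\hat\rho_{ij}\le49\kappa'$ for more than half of the indices $j$. Two close outputs have $\rho_{ij}\le32\kappa'$, so $\mathcal I$ contains every close output.

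Conversely, each $i\in\mathcal I$ has $\rho_{ij}\le100\kappa'$ for some close $j$. This implies $d_{\mathcal H}(\hat\pi_i,\pi^{\mathrm E})\le17\sqrt{\kappa'}$. Thus $\rho_{ij}\le1200\kappa'$ for all $i,j\in\mathcal I$.

Fix any $j\in\mathcal I$, and return the $i\in\mathcal I$ with the largest estimate of $V^{\hat\pi_i}-V^{\hat\pi_j}$. Its suboptimality is at most $0.8\varepsilon+0.2\varepsilon$. The selection uses $\widetilde O(H^2\kappa/\varepsilon^2+H/\varepsilon)$ episodes, which is within the claimed bound. ∎

## D Proof of the lower bound

**Step 1. Parameters.** Set
$$b=\lceil\chi/4\rceil,\qquad J=\lfloor(d-3)/b\rfloor,\qquad H_0=\lfloor H/2\rfloor,\qquad H_1=H-H_0-1,$$
$$D=H_0Jb,\qquad p=\frac{\chi}{8dH},\qquad \Delta=\frac{4\varepsilon}{pH_1D}.$$
Since $\chi\le d$ and $d\ge8$, we have $b\le d/2$ and $Jb\ge d/4$. Also $b\le\max\{1,\chi\}$, so $2^b\le A$. Using $H_0\ge H/3$ and $H_1\ge H/4$,
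$$Np\le\frac18,\qquad H_0Jp\le\frac14,\qquad pH_1D\ge\frac{\chi H}{384}.\tag{8}$$
In particular, $b\Delta\le1/4$ whenever $c\le1/6144$.

**Step 2. The MDPs.** The actions are the vectors $a\in\{\pm1\}^b$. The states are a waiting state $s_\circ$, which is the initial state, two absorbing states $s_+$ and $s_-$, and contexts $1,\dots,J$.

At each step $h\le H_0$, the waiting state moves to each context with probability $p/(1-(h-1)Jp)$. In all other cases it stays in place. Hence, under every policy, each pair $(h,j)$ with $2\le h\le H_0+1$ is visited with probability exactly $p$.

Each such pair carries an unknown vector $\vartheta_{h,j}\in\{\pm1\}^b$, giving $D$ unknown signs in total. Put $\vartheta_{h,j}=0$ at the other steps. From context $j$ at step $h$, action $a$ leads to $s_+$ with probability
$$\tfrac12+\Delta\langle a,\vartheta_{h,j}\rangle\in[\tfrac14,\tfrac34],$$
and to $s_-$ otherwise.

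To represent this MDP linearly, give $s_\circ,s_+,s_-$ the features $e_1,e_2,e_3$. Reserve a block of $b$ further coordinates for each context, and put
$$\psi(j,a)=\frac{e_2+e_3}2+\frac{a^{(j)}}{\sqrt{2b}},$$
where $a^{(j)}$ is $a$ placed in block $j$. All features have norm $1$.

The first three coordinates of $\mu_h$ are the transition laws from $s_\circ,s_+,s_-$. Block $j$ is $\sqrt{2b}\,\Delta\,\vartheta_{h,j}(\delta_{s_+}-\delta_{s_-})$, and any unused coordinates are zero. Take $\theta_h=e_2$ in the last $H_1$ steps and $\theta_h=0$ before. For $0\le f\le1$, each coordinate of $\int f\,d\mu_h$ lies in $[-1,1]$, so the normalization holds.

For a policy $\pi$, define
$$F(\pi)=\frac1D\sum_{h,j,i}\mathbb P_\pi\big((a_h)_i\ne(\vartheta_{h,j})_i\,\big|\,s_h=j\big)\in[0,1],$$
where the sum runs over the $D$ signs. Each wrong sign lowers the probability of reaching $s_+$ by $2\Delta$, and reaching $s_+$ is worth $H_1$. Hence
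$$V^\star-V^\pi=2\Delta pH_1D\,F(\pi)=8\varepsilon F(\pi).\tag{9}$$

**Step 3. The expert.** Let block $j$ of $w_h^{\mathrm E}$ be $2\sqrt{2b}\,\vartheta_{h,j}$, with all other coordinates zero. Then $\|w^{\mathrm E}_h\|\le2\sqrt{2bd}\le2d$. The resulting softmax policy gets each sign wrong with probability $1/(1+e^4)<1/16$. By (9), it satisfies Assumption 1.

**Step 4. Testing one sign.** Suppose the algorithm has sample complexity $T\le1/(704p\Delta^2)$. We may stop it after $\lfloor T\rfloor$ episodes without affecting its guarantee. Consider two instances that differ in a single sign of $\vartheta_{h,j}$.

With probability at least $1-Np\ge7/8$, no demonstration visits $(h,j)$. The two laws of the demonstrations coincide on this event.

Given the demonstrations, each online episode visits $(h,j)$ with probability $p$. A visit produces a Bernoulli transition whose two possible parameters lie in $[1/4,3/4]$ and differ by $2\Delta$. Their KL divergence is at most $(2\Delta)^2/(3/16)\le22\Delta^2$. Everything else has the same conditional law in the two instances.

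By the chain rule and Pinsker's inequality, the total variation distance between the two laws of the data is at most
$$\tfrac18+\sqrt{11Tp\Delta^2}\le\tfrac14.$$

For a given output policy, the law of its action at $(h,j)$ does not depend on $\vartheta$, because the trajectory has been in $s_\circ$ until then. The probabilities of getting the chosen sign wrong in the two instances therefore sum to at least $3/4$.

Averaging over all signs and all instances, some instance has $\mathbb EF(\hat\pi)\ge3/8$. Since $F\le1$, on this instance (9) gives
$$\mathbb P\big(V^\star-V^{\hat\pi}>\varepsilon\big)=\mathbb P\big(F(\hat\pi)>\tfrac18\big)\ge\tfrac27>\tfrac14 .$$
This contradicts the PAC guarantee. Hence, by (8),
$$T>\frac1{704p\Delta^2}=\frac{(pH_1D)^2}{11264\,p\,\varepsilon^2}\ge c\,\frac{H^3d\chi}{\varepsilon^2}$$
for a sufficiently small absolute constant $c$. ∎
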